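# The pooling problem with one quality parameter: hardness on caterpillars and a classification by node degrees

Claude

*Autonomous unpublished manuscript*

**Abstract** In the pooling problem, raw materials are sent from sources through mixing tanks (pools) to terminals, which bound the quality of what they receive. The problem is known to be strongly NP-hard with one quality parameter, and also when all in-degrees or all out-degrees are at most two. The proofs for bounded degrees need arbitrarily many quality parameters, and it has been asked whether a single parameter makes these cases tractable. It is proved here that strong NP-hardness holds under all three restrictions together, even if the network is a caterpillar, that is, a path with pendant leaves. More generally, the single-quality problem is classified under all upper bounds on the degrees of sources, pools and terminals. Each class is shown to be polynomially solvable, or strongly NP-hard with a polynomial-time approximation scheme, or APX-hard. Finally, a pseudo-polynomial algorithm is given for any fixed numbers of sources and terminals, provided the pool capacities are integers.

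**Keywords** Pooling problem · Computational complexity · Bounded degree · Tree networks · Approximation

## 1 Introduction

Streams that share a tank lose their identity, and every stream drawn from the tank has the same composition. When this requirement is added to a minimum cost flow model, along with bounds on the composition of the end products, the result is the *pooling problem* of Haverly [14]. Its constraints are bilinear, and it is natural to ask how simple the network must be before the problem can be solved efficiently.

Alfaki and Haugland [1] proved strong NP-hardness for networks with one pool. The work closest to the present one is that of Haugland [12], who established two further groups of results:

- With one quality parameter, the problem is NP-hard for two sources and two terminals. It is strongly NP-hard if only one of these two numbers is fixed at two, even when the in- and out-degrees of the pools are at most six.
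- With arbitrarily many quality parameters, it is strongly NP-hard if all out-degrees are at most two, and also if all in-degrees are at most two.

Haugland and Hendrix [13] later gave a pseudo-polynomial algorithm for two sources, two terminals and one quality parameter. Further polynomial cases appear in [4,7,13]. Dey and Gupte [8] gave an approximation algorithm whose ratio is the number of terminals, and showed that this is essentially best possible for unrestricted instances.

Whether the two groups of restrictions can be combined has been left open. Boland, Kalinowski and Rigterink [7, Sect. 4, Problems 2 and 3] ask whether the problem with one quality parameter is polynomially solvable when the in-degrees are at most two, and when the out-degrees are at most two.

Both questions are answered here in the negative, unless P = NP. The problem with one quality parameter is strongly NP-hard even if all in-degrees *and* all out-degrees are at most two *and* the network is a caterpillar. One may further demand that every terminal is a leaf, or that every source is a leaf. It follows that the polynomial cases already known are the only ones that degree bounds can produce for one quality parameter.

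The degree bounds under which the single-quality problem has an approximation scheme are also determined. In particular, it is APX-hard with unit capacities and all in- and out-degrees at most two. For two sources or two terminals, the pool degree six in [12] is lowered to two, which is best possible, and hardness of approximation is obtained. Lastly, the result of [13] is extended to any fixed numbers of sources and terminals and any number of quality parameters.

Section 2 fixes the notation. Caterpillars are treated in Sect. 3. Section 4 deals with approximation and ends with the classification, Theorem 6. Section 5 concerns networks with few sources or terminals, and Sect. 6 lists open questions.

## 2 Preliminaries

### 2.1 Definitions

The model is that of [12]. A network $D=(S,P,T,A)$ has sources $S$, pools $P$, terminals $T$ and arcs $A\subseteq(S\times P)\cup(P\times T)$. The neighbors of a pool $p$ form the sets $S_p$ and $T_p$, both assumed non-empty. Those of a source $s$ and a terminal $t$ form $P_s$ and $P_t$. The data are rational arc costs $c_{ij}$, node capacities $b_v\ge0$, source qualities $q_s^k$ and quality bounds $u_t^k$, where $k$ ranges over the set $K$ of quality parameters. The superscript is dropped when $|K|=1$.

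A *flow* is a vector $x\in\mathbb R_+^A$ that is conserved at the pools, and whose throughput $x(v)$ at each node $v$ is at most $b_v$. The quality of a pool with $x(p)>0$ is
$$w_p^k=\sum_{s\in S_p}q_s^kx_{sp}/x(p).$$
An empty pool is assigned the quality of one of its sources. The flow is *feasible* if
$$\sum_{p\in P_t}(u_t^k-w_p^k)\,x_{pt}\ge0\qquad t\in T,\ k\in K.\tag{1}$$

**Problem 1** POOLING PROBLEM: Minimize the cost $\sum_{(i,j)\in A}c_{ij}x_{ij}$ over the feasible flows.

The decision version asks for a feasible flow of cost at most a given $\zeta$. In all proofs of strong NP-hardness below, the data and $\zeta$ are integers of polynomially bounded absolute value.

For $\alpha,\beta,\gamma,\delta\in\{1,2,\dots,\infty\}$, let $\mathcal P(\alpha,\beta,\gamma,\delta)$ denote Problem 1 restricted to $|K|=1$ and
$$|P_s|\le\alpha,\qquad |S_p|\le\beta,\qquad |T_p|\le\gamma,\qquad |P_t|\le\delta$$
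for all $s\in S$, $p\in P$ and $t\in T$. A source or terminal with only one neighbor is *private*. The network is a *caterpillar* if its underlying undirected graph consists of a path and of leaves attached to that path.

Approximation refers to the *profit*, which is the negative of the cost. The optimal profit is non-negative, since the zero flow is feasible. A *polynomial-time approximation scheme* (PTAS) finds, for each fixed $\rho<1$ and in polynomial time, a feasible flow with at least $\rho$ times the optimal profit. A problem is called *APX-hard* if this task is NP-hard for some $\rho<1$. Algorithms may return flows with real algebraic entries.

### 2.2 Preliminary results

The first two statements are known.

**Proposition 1** ([1, Proposition 2], [12, Proposition 3 and Theorem 2]) *Problem 1 is solvable in polynomial time by linear programming if $\min\{|S_p|,|T_p|\}=1$ for every pool, and also if $|P|=|K|=1$.*

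**Proposition 2** (see [5, Chaps. 11 and 14]) *Consider the minimization of a polynomial over a compact set given by polynomial equations and inequalities, all with rational coefficients. If the number of variables and the degrees are bounded, then a real algebraic minimizer and the minimum value can be computed, or infeasibility detected, in polynomial time. The resulting numbers can be compared, and approximated to a given relative accuracy, in polynomial time.*

Suppose that $|K|=1$, and call the left-hand side of (1) the *quality slack* of $t$. For a node set $V^*$, define
$$\varepsilon(x)=\sum_{v\in V^*}\bigl(b_v-x(v)\bigr)+\sum_{t\in T}u_t\,x(t)-\sum_{s\in S}q_s\,x(s).\tag{2}$$

**Lemma 1** *For a feasible flow $x$, the number $\varepsilon(x)$ is the sum of the unused capacities in $V^*$ and of all quality slacks. Hence $\varepsilon(x)\ge0$, with equality exactly when all these terms vanish.*

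*Proof* Flow conservation gives $\sum_t\sum_{p\in P_t}w_px_{pt}=\sum_pw_p\,x(p)=\sum_sq_s\,x(s)$. So the last two sums in (2) add up to the total quality slack. □

Although a single quality slack is non-linear in $x$, the function $\varepsilon$ is affine. For any affine function $\Phi$, the question whether a feasible flow satisfies $\Phi(x)\le0$ is an instance of the decision version. The coefficients of $\Phi$ are the arc costs, and its constant term is $-\zeta$. Costs are specified in this way in the next section.

## 3 Caterpillar networks

Both reductions in this section pass a single number along a path, and multiply it at each stage by one of two prescribed factors.

**Problem 2** PRODUCT CHOICE: Given positive fractions $r_i^\nu=a_i^\nu/d_i^\nu$ for $i=1,\dots,N$ and $\nu=0,1$, can $r_i\in\{r_i^0,r_i^1\}$ be chosen such that $r_1r_2\cdots r_N=1$?

The next lemma adapts the classical prime number encoding for SUBSET PRODUCT [11, Problem SP14]. See also [16] for the use of small fractions in proofs of strong NP-hardness.

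**Lemma 2** PRODUCT CHOICE *is NP-hard even if all $a_i^\nu$ and $d_i^\nu$ are positive integers bounded by a polynomial in $N$, and*
$$\prod_{i=1}^N\max\{1,r_i^0,r_i^1\}^4\le2.\tag{3}$$

*Proof* It is NP-complete to decide whether some of the given 3-element sets $X_1,\dots,X_m$ partition $\{1,\dots,n\}$ [11]. Let $N=m+n$, and let $\ell_1<\dots<\ell_n$ be the $n$ smallest primes above $24m$. They are among the first $24N$ primes, so they are polynomially bounded and can be found by sieving. Put $\rho_j=\ell_j/(\ell_j-1)$.

Introduce the pair $\bigl(1,\prod_{j\in X_i}\rho_j\bigr)$ for each set $X_i$, and the pair $(1/\rho_j,1/\rho_j)$ for each element $j$. The product in (3) is at most $(1+\frac1{24m})^{12m}<\sqrt e<2$.

A choice of factors selects a family of sets. Its product is $\prod_j\rho_j^{k_j-1}$, where $k_j$ counts the selected sets containing $j$. A partition therefore gives the product 1. For any other family, take the largest $j$ with $k_j\ne1$. The prime $\ell_j$ divides none of $\ell_1,\dots,\ell_{j-1}$ and none of $\ell_1-1,\dots,\ell_j-1$. Its exponent in the product is thus non-zero, and the product is not 1. □

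An instance as in Lemma 2 is fixed for the rest of this section.

### 3.1 Private terminals

A private terminal with positive flow has zero quality slack only if the quality of its pool equals its bound. Two such terminals therefore leave a pool the choice between two mixing ratios.

**Theorem 1** *$\mathcal P(2,2,2,1)$ is strongly NP-hard on caterpillars.*

*Proof* Let $L=2N-1$. Take sources $s_0,\dots,s_L$ and pools $p_1,\dots,p_L$. Pool $p_j$ has arcs from $s_{j-1}$ and $s_j$, whose flows are denoted $f_j$ and $g_j$, and arcs to two private terminals $t_j^0$ and $t_j^1$. This is a caterpillar with the required degrees. The sources $s_0$ and $s_L$ have capacity 1, the other sources have capacity 3, and all remaining nodes have capacity 6.

Associate the pair $(r_i^0,r_i^1)$ with $p_{2i-1}$, and the pair $(1/1,1/1)$ with $p_{2i}$. Put $q_{s_0}=0$. If $p_j$ has the pair $(a^0/d^0,a^1/d^1)$, let $\Delta_j=(a^0+d^0)(a^1+d^1)$ and
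$$q_{s_j}=q_{s_{j-1}}+\Delta_j,\qquad u_{t_j^\nu}=q_{s_{j-1}}+\Delta_j\frac{a^\nu}{a^\nu+d^\nu}.$$
A non-empty pool $p_j$ has quality $q_{s_{j-1}}+\Delta_jg_j/(f_j+g_j)$, so that
$$w_{p_j}=u_{t_j^\nu}\iff g_j=(a^\nu/d^\nu)f_j.\tag{4}$$
Let $V^*=S$, and ask for a feasible flow with $\varepsilon(x)\le0$. All data are polynomially bounded integers.

Suppose that such a flow exists. By Lemma 1, all sources are saturated:
$$f_1=1,\qquad g_L=1,\qquad g_j+f_{j+1}=3\quad(1\le j<L).$$
All quality slacks vanish as well. A non-empty pool feeds one of its terminals, and so satisfies the equations in (4) for some $\nu$. An empty pool satisfies the right-hand one trivially. Hence $g_{2i-1}=r_if_{2i-1}$ for some $r_i\in\{r_i^0,r_i^1\}$, and $g_{2i}=f_{2i}$. The latter gives $f_{2i+1}=3-f_{2i}=g_{2i-1}$. Consequently $1=g_L=r_1\cdots r_N$.

Conversely, suppose that $r_1\cdots r_N=1$. Let $e_0=1$ and $e_i=r_1\cdots r_i$, which lies in $(0,2]$ by (3). Put
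$$f_{2i-1}=e_{i-1},\qquad g_{2i-1}=e_i,\qquad f_{2i}=g_{2i}=3-e_i,$$
and let each pool send everything to a terminal for which the equations in (4) hold. The flow is feasible, saturates all sources and has no quality slack. Thus $\varepsilon(x)=0$. □

### 3.2 Private sources

When the sources are private, the number must be handed over at the terminals. It is represented by an excess of quality, which the next pool has to neutralize. A pool that splits its outflow in the ratio $1:r$ multiplies the excess by $r$. The difficulty is that $r$ can vary continuously. Four consecutive pools are therefore made to use the same ratio. A linear cost can then evaluate a quartic polynomial in $r$, chosen as a square that vanishes at the two permitted factors only.

Let now $L=6N-1$. Take pools $p_0,\dots,p_L$ and terminals $t_1,\dots,t_L$, where $t_j$ has arcs from $p_{j-1}$ and $p_j$. Write $f_j=x_{p_jt_j}$ and $g_j=x_{p_jt_{j+1}}$, with $f_0=g_L=0$. *Stage* $i\in\{1,\dots,N\}$ consists of $p_h,\dots,p_{h+5}$, where $h$ always stands for $6(i-1)$.

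- The pools $p_h$ and $p_{h+5}$ are *plain*. A plain pool $p_j$ has one private source, of quality $(-1)^j$.
- The pools $p_{h+1},\dots,p_{h+4}$ are *mixing*. Each has two private sources, of qualities $1$ and $-1$.
- All quality bounds are 0.
- The pools $p_0$ and $p_L$ have capacity 1. All other pools and all sources have capacity 4.
- The terminals $t_{h+2},t_{h+3},t_{h+4}$ have capacity 4. All other terminals have capacity 8.

Let $V^*$ consist of all pools and all terminals of capacity 4, and write $\varepsilon=\varepsilon(x)$. Put $z_j=(-1)^jw_{p_j}$. Then $|z_j|\le1$, and $z_j=1$ at plain pools. The quantities
$$\mu_j=z_j(f_j+g_j)=(-1)^j\sum_{s\in S_{p_j}}q_sx_{sp_j},\qquad E_0=\mu_0,\qquad E_j=\mu_j-E_{j-1}$$
are linear in $x$, with coefficients in $\{-1,0,1\}$.

**Lemma 3** *Every feasible flow satisfies $|E_j-z_jg_j|\le\varepsilon$ for $0\le j\le L$, and $|E_{j-1}-z_jf_j|\le\varepsilon$ for $1\le j\le L$.*

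*Proof* The quality slack of $t_j$ is $(-1)^j(z_{j-1}g_{j-1}-z_jf_j)$. Being non-negative, it equals $\sigma_j=|z_{j-1}g_{j-1}-z_jf_j|$. Now $E_0=z_0g_0$, and
$$|E_j-z_jg_j|=|E_{j-1}-z_jf_j|\le|E_{j-1}-z_{j-1}g_{j-1}|+\sigma_j.$$
By induction, both differences are at most $\sigma_1+\dots+\sigma_j$, which is at most $\varepsilon$ by Lemma 1. □

For stage $i$, define integers $\lambda_{il}$ by
$$F_i(y,y')=(d_i^0y-a_i^0y')^2(d_i^1y-a_i^1y')^2=\sum_{l=0}^4\lambda_{il}\,y^l(y')^{4-l},$$
and put
$$\Lambda_i=\sum_{l=0}^4|\lambda_{il}|,\qquad \Psi_i=\sum_{l=0}^4\lambda_{il}E_{h+l}.$$

**Lemma 4** *Every feasible flow satisfies $\Psi_i\ge-17\Lambda_i\varepsilon$ for all $i$.*

*Proof* Let $f=f_{h+1}$ and $g=4-f$, both of which are non-negative. Consider the sequence $f_{h+1},g_{h+1},f_{h+2},\dots,g_{h+4}$. The sums of consecutive terms are the throughputs of seven distinct nodes of $V^*$, each of capacity 4. Their unused capacities total at most $\varepsilon$. Hence $|f_j-f|\le\varepsilon$ and $|g_j-g|\le\varepsilon$ at the four mixing pools, and Lemma 3 yields
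$$|E_{j-1}-z_jf|\le2\varepsilon,\qquad|E_j-z_jg|\le2\varepsilon\qquad(h+1\le j\le h+4).\tag{5}$$

Assume that $f\ge g$, and let $r=g/f\in[0,1]$. Then (5) gives $|E_j-rE_{j-1}|\le4\varepsilon$. Since $p_h$ is plain, $|E_h-g_h|\le\varepsilon$. It follows that $|E_{h+l}-r^lg_h|\le(4l+1)\varepsilon\le17\varepsilon$ for $0\le l\le4$. Thus
$$\Psi_i\ge g_hF_i(r,1)-17\Lambda_i\varepsilon.$$

Assume instead that $f<g$, and let $r=f/g\in[0,1)$. Then (5) gives $|E_{j-1}-rE_j|\le4\varepsilon$. Since $p_{h+5}$ is plain, $|E_{h+4}-f_{h+5}|\le\varepsilon$. Going backwards gives $|E_{h+l}-r^{4-l}f_{h+5}|\le17\varepsilon$, and
$$\Psi_i\ge f_{h+5}F_i(1,r)-17\Lambda_i\varepsilon.$$

In both cases the first term is non-negative, because $F_i$ is a square. □

**Theorem 2** *$\mathcal P(1,2,2,2)$ is strongly NP-hard on caterpillars, even if all source qualities are $\pm1$, all quality bounds are 0, and all capacities belong to $\{1,4,8\}$.*

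*Proof* The network above has the stated form. Ask for a feasible flow with $\Phi(x)\le0$, where
$$\Phi=\sum_{i=1}^N\Psi_i+\Bigl(1+17\sum_{i=1}^N\Lambda_i\Bigr)\varepsilon.$$
This function is affine. Its coefficients and its constant term are polynomially bounded integers.

Suppose that such a flow exists. Lemma 4 gives $\Phi\ge\varepsilon$, so $\varepsilon=0$. The same lemma now gives $\Psi_i\ge0$, and hence $\Psi_i=0$, for all $i$. All pools are saturated, and Lemma 3 shows that $E_0=g_0=1$ and $E_{L-1}=f_L=1$. For $i<N$, the equations $\mu_{h+5}=\mu_{h+6}=4$ give $E_{h+6}=E_{h+4}$.

Consider a stage $i$ with $E_h>0$. By (5), its mixing pools satisfy $E_{j-1}=z_jf$ and $E_j=z_jg$. In particular $f>0$, and with $r_i=g/f$ it follows that $E_{h+l}=r_i^lE_h$ for $0\le l\le4$. Therefore
$$0=\Psi_i=E_hF_i(r_i,1),$$
which forces $r_i\in\{r_i^0,r_i^1\}$ and $E_{h+4}=r_i^4E_h>0$. By induction this applies to every stage, and $1=E_{L-1}=(r_1\cdots r_N)^4$. As the factors are positive, their product is 1.

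Conversely, suppose that $r_1\cdots r_N=1$. Define $e_0,\dots,e_{L-1}$ by $e_0=1$ and
$$e_{h+l}=r_i^le_h\quad(1\le l\le4),\qquad e_{h+5}=4-e_{h+4},\quad e_{h+6}=e_{h+4}\quad(i<N).$$
Then $e_{L-1}=1$, and $e_h,\dots,e_{h+4}\in(0,2]$ by (3). At plain pools, put $f_j=e_{j-1}$ if $j>0$, and $g_j=e_j$ if $j<L$. At the mixing pools of stage $i$, put
$$f_j=\frac4{1+r_i},\qquad g_j=\frac{4r_i}{1+r_i},$$
and draw on the two sources such that $z_j=(e_{j-1}+e_j)/4\in(0,1]$.

All capacities are respected, and all nodes of $V^*$ are saturated. Moreover $z_{j-1}g_{j-1}=e_{j-1}=z_jf_j$ for $1\le j\le L$, so every quality slack is zero. The flow is thus feasible with $\varepsilon=0$, and $E_j=e_j$ for $j<L$ by Lemma 3. Finally $\Psi_i=e_hF_i(r_i,1)=0$ for all $i$, whence $\Phi=0$. □

## 4 Approximation in degree-bounded instances

The data in Sect. 3 are small, but the flows may have exponentially large denominators, and the reductions give no constant gap in the profit. Approximability therefore needs separate arguments.

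### 4.1 APX-hard classes

The reductions below use a device from [12, Sect. 4]: a pool has to choose between carrying clean and carrying contaminated flow.

Call an instance *binary* if $|K|=1$, the capacities are integers, all $q_s$ and $u_t$ belong to $\{0,1\}$, and the costs are $c_{sp}=-q_s$ and $c_{pt}=u_t-1$. The value $q_s$ or $u_t$ is the *type* of the node. The profit is then the flow leaving sources of type 1 plus the flow entering terminals of type 0. A flow is *separated* if each pool can be given a type such that it exchanges flow only with nodes of that type. The *value* of a flow is $\sum_px(p)$.

**Lemma 5** *In a binary instance, every separated flow is feasible, and its profit equals its value. From any feasible flow, an integral separated flow with at least the same profit can be found in polynomial time.*

*Proof* The first claim is immediate. Given a feasible flow, assign type 0 to the pools that feed some terminal of type 0, and type 1 to the others.

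By (1), a pool of type 0 receives nothing from sources of type 1. Cancel its flow to terminals of type 1, and reduce its inflow accordingly. At a pool of type 1, cancel the flow from sources of type 0, and reduce the outflow accordingly. Only arcs of zero cost are affected, and the result is separated.

With the pool types fixed, finding a separated flow of largest value is a maximum flow problem with integral node capacities. It has an integral optimum. □

The first reduction is from the maximum independent set problem in graphs of maximum degree three. That problem is APX-hard [2], and NP-hard on planar graphs [10].

**Theorem 3** *Restricted to binary instances with unit capacities, $\mathcal P(2,2,2,2)$ is APX-hard, and it is strongly NP-hard on planar networks.*

*Proof* Let $G=(V,E)$ have maximum degree three and no isolated vertices, and let $\iota(G)$ be its independence number. Form $G'$ by replacing each edge $vv'$ with a path $v,y_1,y_2,y_3,y_4,v'$. Subdividing an edge twice raises the independence number by one [15], so $\iota(G')=\iota(G)+2|E|$.

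An independent set $I'$ of $G'$ also yields one of $G$ with at least $|I'|-2|E|$ vertices. To obtain it, start with $I'\cap V$, and delete one end of every edge of $G$ inside this set. The path replacing such an edge has at most one inner vertex in $I'$, and every other path has at most two.

Let each $v\in V$ mark one incident edge of $G$. On the path replacing $vv'$, give type 1 to $y_2$ and $y_3$, to $y_1$ if $v$ marked the edge, and to $y_4$ if $v'$ marked it. All other vertices of $G'$ get type 0. The edges joining different types form a matching, and are labeled $P$. The remaining edges form disjoint paths, and are labeled $S$ and $T$ alternately. No vertex meets two edges with the same label.

Turn each edge of $G'$ into a source, pool or terminal according to its label. For a vertex $y$, let $s(y)$, $p(y)$ and $t(y)$ be its incident edges, where a new node is created for each label missing at $y$. The nodes $s(y)$ and $t(y)$ get the type of $y$. This is consistent, because edges labeled $S$ or $T$ join equal types. The arcs are those of the *routes* $s(y)\to p(y)\to t(y)$, and all capacities are 1.

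Each node lies on at most two routes, so all in- and out-degrees are at most two. A pool lies on at most one route of each type. Integral separated flows are therefore exactly the unions of node-disjoint routes, and these correspond to the independent sets of $G'$.

By Lemma 5, the optimal profit is $\iota(G)+2|E|$. This is at most $13\iota(G)$, since $2|E|\le3|V|$ and $\iota(G)\ge|V|/4$. A flow with relative error $\eta$ thus gives an independent set of $G$ with relative error at most $13\eta$.

Finally, the network is a subgraph of the line graph of a graph of maximum degree three, namely $G'$ with pendant edges added for the missing labels. If $G$ is planar, so is this line graph. □

The second reduction is from the following problem, which Berman, Karpinski and Scott [6] proved APX-hard.

**Problem 3** Given clauses of three literals over $n$ Boolean variables, such that every literal occurs exactly twice, satisfy as many clauses as possible.

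The auxiliary graph in the proof follows the gadget known from graph balancing [9].

**Theorem 4** *Each of $\mathcal P(3,2,2,1)$, $\mathcal P(2,3,2,1)$, $\mathcal P(1,2,2,3)$ and $\mathcal P(1,2,3,2)$ is APX-hard and strongly NP-hard, even for binary instances with capacities in $\{1,2\}$.*

*Proof* Let $H$ have a node of capacity 2 for each variable and each literal, and a node of capacity 1 for each occurrence of a literal and each clause. Join each variable to its two literals, each literal to its two occurrences, and each occurrence to its clause. The graph is bipartite. One side, $U_2$, holds the variables and occurrences, which have degree two. The other side, $U_3$, holds the literals and clauses, which have degree three.

Choose one side as the set of pools, and assign types to the other side:

- If $P=U_2$, the negative literals get type 1, and the positive literals and clauses get type 0.
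- If $P=U_3$, the variables get type 0, and the occurrences get type 1.

Let the typed nodes be sources, and give each pool two private terminals of capacity 2, one of each type. Alternatively, let the typed nodes be terminals, and give each pool two such private sources. The four combinations have the four stated degree patterns. In each of them, a separated flow amounts to non-negative loads on the edges of $H$ that respect the node capacities, where every pool uses neighbors of one type only. Its value is the total load.

Consider an assignment satisfying $z$ clauses. Put load 2 on the edge from each variable to its true literal, and load 1 on both edges from each false literal to its occurrences. For each satisfied clause, put load 1 on one edge to an occurrence of a true literal. This is a separated flow of value $4n+z$.

Conversely, consider a separated flow and a variable $X$. If an edge at $X$ has no load, declare the literal at one such edge false and the other literal true. If both edges are loaded, then $X$ is not a pool. Its literals are then pools of type 0, so their edges to occurrences have no load. In that case, choose the true literal arbitrarily.

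In either case, the four edges meeting $X$ or its true literal carry at most 2 in total, because the loaded ones have a common end. The edges meeting the two occurrences of the false literal also carry at most 2. All edges not counted for any variable join occurrences of true literals to satisfied clauses. If the assignment satisfies $z$ clauses, the value of the flow is hence at most $4n+z$.

By Lemma 5, the optimal profit is $4n+z^*$, where $z^*$ is the optimum of Problem 3. At least half of the $4n/3$ clauses can be satisfied, so $4n+z^*\le7z^*$. A flow with relative error $\eta$ thus gives an assignment with relative error at most $7\eta$. □

### 4.2 Classes with an approximation scheme

In the remaining hard classes, the pools are arranged in paths and cycles. These can be cut into short pieces by the shifting technique [3]. The fact that a terminal can be closed without harming the others underlies the algorithm in [8]; see also [17, Proposition 3.2].

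**Theorem 5** *$\mathcal P(2,2,\infty,1)$ and $\mathcal P(1,\infty,2,2)$ have a PTAS.*

*Proof* In the first class, call the pools *units*, and let two units be adjacent if they share a source. To *close* a unit is to cancel all flow through it. This preserves feasibility, as the terminals are private. The *share* of a unit is the profit on its incident arcs.

In the second class, the units are the terminals, and two are adjacent if they share a pool. To close $t$ is to cancel its inflow and to scale down the inflows of each of its pools proportionally. The pools that remain non-empty keep their composition, so feasibility is preserved. The share of $t$ is
$$-\sum_{p\in P_t:\,x(p)>0}\Bigl(c_{pt}+\sum_{s\in S_p}c_{sp}\frac{x_{sp}}{x(p)}\Bigr)x_{pt}.$$

In both classes, the shares add up to the profit, and closing a unit leaves the other shares unchanged. All shares in an optimal flow are therefore non-negative. Each unit is adjacent to at most two others, so the units form paths and cycles.

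Fix $k\ge2$, and number the units consecutively along each path or cycle that has at least $k$ units. For $j=1,\dots,k$, form a subinstance by deleting the units whose number is congruent to $j$ modulo $k$, along with nodes that can no longer carry flow. Each unit is deleted at most once. Some subinstance thus retains at least the fraction $1-1/k$ of the optimal profit. Every subinstance splits into node-disjoint pieces of at most $2k$ units, and these are solved exactly as follows.

*First class.* For each pool $p$ of the piece, select $t\in T_p$. Impose $\sum_s(q_s-u_t)x_{sp}\le0$, and $x_{pt'}=0$ for all $t'\in T_p$ with $u_{t'}<u_t$. A flow is feasible if and only if it meets these conditions for some selection. Hence at most $|T|^{2k}$ linear programs suffice.

*Second class.* The piece has at most $4k$ pools. Apart from the bounds $0\le x_{sp}\le b_s$, the inflows of a pool $p$ matter only through the triple
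$$\sum_{s\in S_p}x_{sp}\,(1,q_s,c_{sp}).$$
The attainable triples form a sum of segments in $\mathbb R^3$, that is, a zonotope, which has $O(|S_p|^2)$ vertices. These can be listed in polynomial time, each with a corresponding inflow vector, by adding one segment at a time and discarding non-extreme points. By Carathéodory's theorem, every attainable triple is a convex combination of four vertices.

Enumerate the polynomially many selections of four vertices for each pool. For each selection, the variables are the weights of the combinations, the outflows, and the pool qualities $w_p\in[\min_sq_s,\max_sq_s]$. Their number is bounded in terms of $k$, the constraints are at most quadratic, and the feasible set is compact. Proposition 2 applies.

The optimal profits of the pieces are non-negative, so Proposition 2 also gives the profit of each subinstance to any fixed relative accuracy. A subinstance within the factor $1-1/k$ of the best can thus be identified. Its optimal flow attains at least $(1-1/k)^2$ times the optimal profit. □

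### 4.3 The classification

**Theorem 6** *Let $\alpha,\beta,\gamma,\delta\in\{1,2,\dots,\infty\}$. If $\beta=1$, or $\gamma=1$, or $\alpha=\delta=1$, then $\mathcal P(\alpha,\beta,\gamma,\delta)$ is solvable in polynomial time. In all other cases it is strongly NP-hard, even on caterpillars, and:*

*(a) it has a PTAS if $(\alpha,\beta,\delta)=(2,2,1)$ or $(\alpha,\gamma,\delta)=(1,2,2)$;*

*(b) it is APX-hard (on general networks) otherwise.*

*Proof* If $\alpha=\delta=1$, each component of the network has at most one pool. The polynomial cases thus follow from Proposition 1.

In all other cases, $\beta,\gamma\ge2$ and $\max\{\alpha,\delta\}\ge2$, so Theorem 1 or Theorem 2 applies. Part (a) follows from Theorem 5.

For part (b), Theorem 3 applies if $\alpha,\delta\ge2$. If $\delta=1$, then $\alpha,\beta\ge2$, and one of them is at least 3. If $\alpha=1$, then $\gamma,\delta\ge2$, and one of them is at least 3. Theorem 4 covers both situations. □

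## 5 Instances with few sources or terminals

The constructions above also sharpen Theorems 4 and 5 and Corollary 1 of [12].

**Corollary 1** *Let $|K|=1$, and let all pools have in- and out-degree at most two. Then Problem 1 is*

*(a) strongly NP-hard if $|S|=2$ and all terminals have in-degree at most two;*

*(b) strongly NP-hard and APX-hard if $|S|=2$ and all terminals have in-degree at most three;*

*(c) strongly NP-hard and APX-hard if $|T|=2$ and all sources have out-degree at most three.*

*Proof* For (a), merge all sources of equal quality in the network of Theorem 2, adding their capacities. The source capacities are implied by the pool capacities, so the feasible flows and their costs are unchanged.

For (b) and (c), take the two networks of Theorem 4 with $P=U_2$, and merge the private nodes of equal type in the same way. The separated flows are unchanged, and Lemma 5 still applies. □

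By Proposition 1, neither bound on the pool degrees can be lowered unless P = NP. The next theorem shows that strong NP-hardness is also lost when both $|S|$ and $|T|$ are bounded. For $|K|=1$ and $|S|=|T|=2$, this is due to Haugland and Hendrix [13]. The proof uses the face counting argument familiar from the Shapley–Folkman lemma.

**Theorem 7** *Let $|S|$ and $|T|$ be fixed, let $K$ be arbitrary, and let the pool capacities be integers with sum $B$. Then Problem 1 is solvable in time polynomial in $B$ and the input length.*

*Proof* Describe a flow by its outflows $x_{pt}$ and by proportions $y_{sp}\ge0$ with $\sum_sy_{sp}=1$, so that $x_{sp}=y_{sp}\sum_tx_{pt}$. Both are taken to be zero on missing arcs. The amount passing from $s$ to $t$ is $Y_{st}=\sum_py_{sp}x_{pt}$. Source and terminal capacities bound the row and column sums of $Y$, and (1) reads $\sum_s(u_t^k-q_s^k)Y_{st}\ge0$. Any change that keeps $Y$ and respects the pool capacities thus preserves feasibility.

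Let $d=|S||T|$. A vertex of the intersection of a product of simplices with $d$ hyperplanes lies in a face of the product of dimension at most $d$. All but at most $d$ of its blocks are therefore vertices of their simplices. This fact is applied twice to an optimal flow.

First fix the proportions. The outflows of each pool range over the simplex given by $x_{pt}\ge0$ and $\sum_tx_{pt}\le b_p$. Both $Y$ and the cost are linear in the outflows. Move to a cheapest vertex among the solutions with the same $Y$. Now all but at most $d$ pools are empty or send $b_p$ to a single terminal.

Next fix these outflows, and treat the proportions in the same way. Afterwards, all but at most $d$ pools use a single source. Hence some optimal flow has at most $2d$ pools that are not *pure*, where a pure pool is empty or sends $b_p$ from one source to one terminal.

Enumerate the sets $P'$ of at most $2d$ pools, and require the other pools to be pure. Their joint contribution to $Y$ is a matrix $Y'\in\{0,\dots,B\}^{S\times T}$. Each has at most $d+1$ options, so dynamic programming over these pools finds the least cost of every attainable $Y'$ within the claimed time. For each pair $(P',Y')$, only the boundedly many outflows and proportions of $P'$ remain to be optimized, and Proposition 2 applies. The best solution found is optimal. □

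## 6 Conclusions and open questions

With one quality parameter, the POOLING PROBLEM is strongly NP-hard already on caterpillars whose in- and out-degrees are at most two. Assuming P ≠ NP, Theorem 6 determines for every choice of the four degree bounds whether a polynomial algorithm exists, and whether an approximation scheme exists.

Three questions are not settled here.

1. Do the classes of Theorem 5 have approximation schemes whose running time is also polynomial in the inverse of the error? Strong NP-hardness does not rule this out, since optimal profits may have large denominators.
2. Does the single-quality problem have a PTAS on all tree networks?
3. Does NP-hardness on caterpillars with one quality parameter persist when all costs, capacities, qualities and quality bounds come from a fixed finite set? In Theorem 2, only the costs fail to do so.

## References

1. Alfaki, M., Haugland, D.: Strong formulations for the pooling problem. J. Glob. Optim. 56(3), 897–916 (2013)
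2. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theor. Comput. Sci. 237, 123–134 (2000)
3. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41(1), 153–180 (1994)
4. Baltean-Lugojan, R., Misener, R.: Piecewise parametric structure in the pooling problem: from sparse strongly-polynomial solutions to NP-hardness. J. Glob. Optim. 71, 655–690 (2018)
5. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
6. Berman, P., Karpinski, M., Scott, A.D.: Approximation hardness of short symmetric instances of MAX-3SAT. Electronic Colloquium on Computational Complexity, Report TR03-049 (2003)
7. Boland, N., Kalinowski, T., Rigterink, F.: A polynomially solvable case of the pooling problem. J. Glob. Optim. 67(3), 621–630 (2017)
8. Dey, S.S., Gupte, A.: Analysis of MILP techniques for the pooling problem. Oper. Res. 63(2), 412–427 (2015)
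9. Ebenlendr, T., Krčál, M., Sgall, J.: Graph balancing: a special case of scheduling unrelated parallel machines. Algorithmica 68(1), 62–80 (2014)
10. Garey, M.R., Johnson, D.S.: The rectilinear Steiner tree problem is NP-complete. SIAM J. Appl. Math. 32(4), 826–834 (1977)
11. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman, New York (1979)
12. Haugland, D.: The computational complexity of the pooling problem. J. Glob. Optim. 64(2), 199–215 (2016)
13. Haugland, D., Hendrix, E.M.T.: Pooling problems with polynomial-time algorithms. J. Optim. Theory Appl. 170(2), 591–615 (2016)
14. Haverly, C.A.: Studies of the behavior of recursion for the pooling problem. ACM SIGMAP Bull. 25, 19–28 (1978)
15. Poljak, S.: A note on stable sets and colorings of graphs. Comment. Math. Univ. Carolin. 15, 307–309 (1974)
16. Wojtczak, D.: On strong NP-completeness of rational problems. arXiv:1802.09465 (2018)
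17. Xiang, K.-N., Wei, Z.-W., Sun, X., Wang, Y.-R., Cao, Y.-M., Chen, W.-K., Dai, Y.-H.: A dive-and-fix approach for large-scale pooling problems. arXiv:2612.12958 (2026)
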